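# The Price of Small Blocks in Coefficient Dependent Sobolev Regression with Indefinite Kernels for Streaming Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study schemes that fix one continuous kernel, fit each block of a data stream by a combination of the kernel sections at its own inputs, and average the fits. The target lies in a periodic Sobolev ball of order $r$, the design is uniform, and each input may carry an independent label. For regular block sizes and rates, we give a necessary and sufficient condition for a rate to be attainable by some label distribution, kernel and local rule. If block $s$ has size of order $s^p$, the minimax rate $N^{-2r/(2r+1)}$ is attainable exactly when $p\ge 1/(2r)$. For $0<p<1/(2r)$, the best scheme loses exactly a factor $\log N$ in sample size. For bounded blocks, the loss is determined by a series test. With a specially constructed indefinite kernel, the algorithm of Pan and Sun attains every rate allowed by this test using blocks of one observation. In contrast, with bounded blocks and deterministic parameters, that algorithm is inconsistent on the source classes of every Mercer kernel of infinite rank.**

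***Index Terms*—learning theory, indefinite kernels, streaming data, lower bounds, block growth**

## I. Introduction

Data that arrive continually can seldom be fitted all at once. Divide and conquer kernel regression fits subsets separately and averages the results [1], [2], and it adapts naturally to a stream of blocks [3]. Penalizing the coefficients of a kernel expansion allows the kernel to be indefinite or non-symmetric [4], [5]. Optimal rates for this penalty are known for one data set [6] and for a restricted number of subsets [7].

We first recall the algorithm. Let $X$ be a compact metric space and $\rho$ a Borel probability distribution on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E(y|x)$. At time $s$ a block $D_s=\{(x_{s,i},y_{s,i})\}_{i=1}^{n_s}$ arrives. All observations are independent with law $\rho$, and $N_t=n_1+\dots+n_t$. A continuous kernel $K:X\times X\to\mathbb R$ defines the hypothesis space

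$$\mathscr H_s=\Big\{f_\alpha=\sum_{i=1}^{n_s}\alpha_iK(\cdot,x_{s,i}):\alpha\in\mathbb R^{n_s}\Big\}.$$

Coefficient and kernel based regularization regression (CKRR) takes $f_s=f_\alpha$, where $\alpha$ minimizes

$$\frac1{n_s}\sum_{i=1}^{n_s}\big(f_\alpha(x_{s,i})-y_{s,i}\big)^2+\lambda_sn_s\sum_{i=1}^{n_s}\alpha_i^2. \tag{1}$$

The global estimator is

$$F_t=\sum_{s=1}^t\frac{n_s}{N_t}f_s. \tag{2}$$

Pan and Sun [8] proved convergence when $n_s\ge a_0s^p$ with $p>0$ and $f_\rho$ has regularity $0<\beta\le2$. Their rates are at best $N_t^{-2\beta/(2\beta+3)}$, and they attribute the gap from the minimax rate to the general kernel and the coefficient penalty.

The closest lower bound we know is due to Shang and Cheng [9]. For averaged periodic smoothing splines of order $r$ with equispaced design, they showed that small subsets of size $n$ leave a squared bias of order $n^{-2r}$. Optimality therefore needs $n$ of order at least $N^{1/(2r+1)}$. Up to a logarithm, this size also suffices under random design [10]. These results concern one positive kernel and one local algorithm.

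The purpose of this paper is to determine how far (2) can be improved when both the kernel and the local algorithm are free. For Sobolev regression, the threshold $N^{1/(2r+1)}$ turns out to bind all of them. However, the unavoidable loss below it is only logarithmic, and for blocks of size one CKRR itself attains this limit.

Our lower bound uses the integration by parts behind the van Trees inequality [11]. Bounding the Fisher information of constrained local outputs is familiar from [12]. Our constructions borrow from unbiased simulation [13] the idea of sampling one term of a telescoping series and dividing by its probability. The new ingredients are an inequality that limits how one kernel can share its sections among frequency bands, and kernels whose diagonal makes (1) perform this reweighting.

## II. Assumptions and main results

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_{\rho_X}$. Logarithms have base 2. The notation $f\preceq g$ means $f\le Cg$ with $C$ independent of the running indices and of $\rho$ in the class considered. We write $f\sim g$ when both $f\preceq g$ and $g\preceq f$ hold.

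Let $L_K=\sum_l\sigma_l\varphi_l\otimes\psi_l$ be the singular value decomposition of $L_Kf=\int K(\cdot,x)f(x)d\rho_X(x)$, with $\sigma_l$ non-increasing. The *kernel condition* of [5], [8] requires $\sum_l\sigma_l\varphi_l^2$ and $\sum_l\sigma_l\psi_l^2$ to be bounded. With $K_0(x,x')=\sum_l\sigma_l\varphi_l(x)\varphi_l(x')$, the remaining hypotheses of [8] on $\rho$ are, after normalization,

$$|y|\le1,\qquad f_\rho=L_{K_0}^\beta g_\rho,\quad \|g_\rho\|\le1. \tag{3}$$

Let $\mathbb T=\mathbb R/\mathbb Z$. A *label space* is a compact metric space $\Omega$ with a Borel probability measure $\nu$. We take

$$X=\mathbb T\times\Omega,\qquad \rho_X=du\otimes\nu,\qquad x=(u,\omega).$$

The label $\omega$ can be a nuisance covariate or a random number drawn by the learner. A one-point $\Omega$ gives ordinary regression on $\mathbb T$. Functions on $\mathbb T$ are regarded as functions on $X$.

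For $r>0$, let $\mathcal P_r$ consist of the distributions with marginal $\rho_X$ and $|y|\le1$ whose regression function depends only on $u$ and satisfies

$$\sum_{m\in\mathbb Z}(1+|m|)^{2r}|\hat f_\rho(m)|^2\le1.$$

Put

$$R_t=\sup_{\rho\in\mathcal P_r}\mathbf E\|F_t-f_\rho\|^2,\qquad \gamma=\frac{2r}{2r+1}.$$

The classical minimax rate is $N_t^{-\gamma}$ [14].

A *block averaging scheme* consists of a label space, a continuous kernel, and arbitrary measurable rules $D_s\mapsto f_s\in\mathscr H_s$, combined by (2). For $b>1$, we call $K$ *$b$-admissible* if it satisfies the kernel condition, $\sigma_l\sim l^{-b}$, and for every $\beta>0$ the range of $L_{K_0}^\beta$ is $H^{b\beta}(\mathbb T)$ with equivalent norms. For such a kernel, (3) describes $\mathcal P_{b\beta}$ up to the radius of the ball.

**Assumption II.1.** *There is $A\ge2$ such that $n_s\le An_t$ for all $s\le t$, and $N_{t+1}\le AN_t$ for all $t$.*

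This holds whenever $n_s\sim s^p$ with $p\ge0$. We measure the loss of sample size by a function $\Lambda$.

**Assumption II.2.** *The function $\Lambda:[0,\infty)\to[1,\infty)$ is non-decreasing, and $\Lambda(2v+1)\preceq\Lambda(v)$.*

By iteration, there is $a>0$ such that

$$\Lambda(k(v+1))\preceq k^a\Lambda(v),\qquad k\ge1,\ v\ge0. \tag{4}$$

In particular, $\Lambda$ grows at most polynomially.

**Theorem II.1.** *Let $r>0$. Under Assumptions II.1 and II.2, a block averaging scheme with*

$$R_t\preceq\Big(\frac{\Lambda(\log N_t)}{N_t}\Big)^{\gamma}\quad\text{for all }t \tag{5}$$

*exists if and only if*

$$\sup_t\ \sum_{j:\ n_t\le2^j\le N_t^{1/(2r+1)}}\frac1{\Lambda(j)}<\infty. \tag{6}$$

*When (6) holds, the kernel can be taken $b$-admissible for any given $b>1$.*

**Corollary II.1.** *Under the same assumptions, some scheme attains $N_t^{-\gamma}$ if and only if $n_t\succeq N_t^{1/(2r+1)}$. If $n_s\sim s^p$, then (5) is attainable*

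(i) *for every $\Lambda$, when $p\ge1/(2r)$;*

(ii) *if and only if $\Lambda(v)\succeq v$, when $0<p<1/(2r)$;*

(iii) *if and only if $\sum_j1/\Lambda(j)<\infty$, when $p=0$.*

For blocks of size one, no change to the algorithm of [8] is needed.

**Theorem II.2.** *Let $b>1$, and let $\Lambda$ satisfy Assumption II.2 and $\sum_j1/\Lambda(j)<\infty$. There are a label space and a $b$-admissible kernel with the following property. For every $\beta>0$, CKRR with $n_s=1$ and suitable deterministic $\lambda_s$ satisfies (5) with $r=b\beta$.*

Thus CKRR attains $((\log t)^{1+\varepsilon}/t)^\gamma$ from single observations, whereas no scheme with bounded blocks attains $(\log t/t)^\gamma$. The kernel in Theorem II.2 is non-symmetric. There is also a symmetric example, on a different target class, with no logarithmic loss.

**Theorem II.3.** *For every $b>1$ there are a label space and a continuous symmetric kernel, satisfying the kernel condition and $\sigma_l\sim l^{-b}$, with the following property. Under (3) with $0<\beta\le2$, CKRR with $n_s=1$ and $\lambda_s=s^{-2b/(2b\beta+1)}$ satisfies*

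$$\mathbf E\|F_t-f_\rho\|^2\preceq t^{-\frac{2b\beta}{2b\beta+1}}.$$

An elementary trace argument shows that Mercer kernels cannot behave in this way.

**Proposition II.1.** *Let $K$ be a Mercer kernel on any $(X,\rho_X)$, with $L_K$ of infinite rank and $\kappa^2=\sup_xK(x,x)$. Let $\beta>0$ and $n_s\le n$ for $s\le t$. For any deterministic $\lambda_s>0$, there is a $\rho$ with marginal $\rho_X$ satisfying (3) for which CKRR has*

$$\mathbf E\|F_t-f_\rho\|^2\ge\tfrac14\min\{\sigma_{2n}^{2\beta},\ \sigma_{2n}/\kappa^2\}.$$

*If $n_s\le n$ for all $s$, one such $\rho$ serves for infinitely many $t$.*

The proofs are given in Section IV. We add three comments.

1) The necessity of (6) covers every coefficient penalty and every parameter choice made from the block itself, even with $r$ and $\rho_X$ known. It arises because one kernel must serve at all times. For a single known horizon, the Fourier projection estimator has the form (2) with a Dirichlet kernel and loses nothing.

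2) The kernels in Theorems II.2 and II.3 meet the hypotheses of [8], yet they need no block growth, and the first needs no restriction $\beta\le2$. By Proposition II.1, replacing either kernel by $K_0$ destroys consistency, although the singular values and the class (3) are unchanged. Theorem II.3 does not conflict with (6), because its targets place different frequency bands on different labels.

3) Our upper bounds use kernels built for the given marginal, while the bounds of [8] hold for all kernels satisfying the kernel condition. For general block sizes, the local rule in Theorem II.1 is not CKRR. We do not determine whether CKRR attains the rate in Corollary II.1(ii).

## III. Bounds for local estimators

We begin with the inequality behind the lower bound. We use the periodized Meyer wavelets $w_{jk}$, $j\ge0$, $0\le k<2^j$ [15]. They are real and orthonormal in $L^2(\mathbb T)$, each $w_{jk}$ is a trigonometric polynomial of degree at most $2^{j+1}$, and for an absolute constant $C_0$,

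$$\sum_k|w_{jk}(u)|\le C_02^{j/2}. \tag{7}$$

Let $Q_j$ be the orthogonal projection of $L^2_{\rho_X}$ onto the span of level $j$, and put $\Psi_{j,x}=\sum_kw_{jk}(u)w_{jk}$. Then

$$\langle h,\Psi_{j,x}\rangle=(Q_jh)(u),\qquad \|\Psi_{j,x}\|^2\le C_0^22^j.$$

For independent inputs $x_1,\dots,x_n$, let $P^{(n)}$ be the orthogonal projection onto the span of the $K(\cdot,x_i)$. Define

$$\eta_j(n)=2^{-j}\,\mathbf E\|P^{(n)}\Psi_{j,x_1}\|^2.$$

This measures how well a block can represent the contribution of one of its observations at level $j$.

**Lemma III.1.** *For every continuous kernel, $\eta_j(n)$ is non-decreasing in $n$, and*

$$\sum_{j:\,2^j\ge n}\eta_j(n)\le C_0^2+1.$$

*Proof:* Adding an input enlarges the span, which gives monotonicity. Apply the Gram–Schmidt process in the order $K(\cdot,x_n),\dots,K(\cdot,x_1)$. It produces $e_n,\dots,e_1$, each a unit vector or zero, and

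$$\|P^{(n)}\Psi_{j,x_1}\|^2=\sum_{i=1}^n(Q_je_i)(u_1)^2.$$

For $i\ge2$, the vector $e_i$ is independent of $x_1$, so the $i$th term has mean $\mathbf E\|Q_je_i\|^2$. The first term is at most $C_0^22^j\|Q_je_1\|^2$. Since $\sum_j\|Q_je_i\|^2\le1$, the sum in the lemma is at most $C_0^2+(n-1)/n$. ∎

We turn to the constructions. Let $B_0=\{0\}$ and $B_j=\{m:2^{j-1}\le|m|<2^j\}$ for $j\ge1$. Put

$$\Delta_j(u)=\sum_{m\in B_j}e^{2\pi imu}.$$

These functions are real and even, and $\Delta_j(0)=\|\Delta_j\|_\infty=\|\Delta_j\|^2=2^j$. For $\rho\in\mathcal P_r$,

$$\sum_j2^{2rj}\|\Delta_j*f_\rho\|^2\preceq1. \tag{8}$$

At time $s$ we use the resolution

$$J_s=\max\Big\{0,\Big\lfloor\frac1{2r+1}\log\frac{N_s}{\Lambda(\log N_s)}\Big\rfloor\Big\}.$$

It satisfies $2^{(2r+1)J_s}\le N_s$ and $2^{(2r+1)J_s}\sim N_s/\Lambda(\log N_s)$. Each construction will achieve

$$\|\mathbf Ef_s-f_\rho\|\preceq2^{-rJ_s},\qquad \mathbf E\|f_s-\mathbf Ef_s\|^2\preceq\frac{2^{J_s}\Lambda(J_s)}{n_s}. \tag{9}$$

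**Lemma III.2.** *Let $b>1$ and let $K((u,\omega'),(v,\omega))=k_\omega(u-v)$ be continuous. Suppose each $k_\omega$ is even and $|\hat k_\omega(m)|\preceq(1+|m|)^{-b}$ uniformly in $\omega$. Suppose also that a label $\circ$ of positive mass has*

$$k_\circ(u)=\sum_{m\ge1}m^{-b}(1-\cos2\pi mu).$$

*Then $K$ is $b$-admissible.*

*Proof:* For a member $\varphi$ of the real trigonometric basis with frequency $m\ge0$, put

$$\sigma_\varphi^2=\int\hat k_\omega(m)^2d\nu(\omega),\qquad \psi_\varphi(v,\omega)=\sigma_\varphi^{-1}\hat k_\omega(m)\varphi(v).$$

The hypotheses give $\sigma_\varphi\sim(1+m)^{-b}$. The $\psi_\varphi$ are orthonormal and uniformly bounded, and $L_K=\sum_\varphi\sigma_\varphi\,\varphi\otimes\psi_\varphi$. All three requirements follow. ∎

**Proposition III.1.** *Under Assumptions II.1 and II.2 and condition (6), for every $b>1$ there is a scheme with a $b$-admissible kernel that satisfies (9) on $\mathcal P_r$.*

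*Proof:* Let $\Omega$ be the disjoint union of $\{*\}$, $\{\circ\}$ and $\{0,1\}^{\mathbb N_0}$, with masses $1/2$, $1/4$ and $1/4$. On the last part, let the coordinates $\omega_j$ be independent and equal to 1 with probability $1/(2\Lambda(j))$. Take $k_\circ$ as above, and set

$$k_\omega=\sum_j\tau_j\omega_j\Delta_j,\qquad k_*=\sum_j\delta_j\Delta_j,\qquad \tau_j=2^{-j^3}.$$

Here $\delta_0=1$, and the numbers $0<\delta_{j+1}\le\min\{\delta_j/4,\tau_{j+1}\}$ will be chosen last. The series converge uniformly, so Lemma III.2 applies.

If the blocks are bounded, put $I_s=-1$. Otherwise $n_s\to\infty$ by Assumption II.1. In that case let $I_s$ be the largest integer $I\in[-1,J_s]$ with $2^{I+1}-1\le n_s/8$, so that $I_s\to\infty$.

Fix $s$ and write $n,I,J$ for $n_s,I_s,J_s$. In both cases only boundedly many $j\in(I,J]$ have $2^j<n$. Hence (6) gives

$$\sum_{I<j\le J}1/\Lambda(j)\preceq1.$$

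For $I<j\le J$, let $E_j$ be the set of sequences $\omega$ whose only nonzero coordinate in $(I,J]$ is $j$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, we have $\nu(E_j)\succeq1/\Lambda(j)$.

*An auxiliary estimator.* Define

$$\xi_x=\sum_{0\le j\le I}\Delta_j(\cdot-u)+\sum_{I<j\le J}\frac{\mathbf 1_{E_j}(\omega)}{\nu(E_j)}\Delta_j(\cdot-u).$$

Since $u$ and $\omega$ are independent,

$$\mathbf E\,y\xi_x=\sum_{j\le J}\Delta_j*f_\rho,\qquad \mathbf E\|\xi_x\|^2\preceq2^J\Lambda(J).$$

Let $Y$ be the average of $y\xi_x$ over the first $\lceil n/2\rceil$ observations. Let $G$ be the event that at least $2^{I+1}-1$ of the remaining observations have label $*$.

If $I=-1$, then $G$ is certain. Otherwise $n\ge8$, and the count is a symmetric binomial variable with mean at least $7n/32$, while the threshold is at most $n/8$. Symmetry and Chebyshev's inequality give $\mathbf P(G)\ge1/2$ and $\mathbf P(G^c)\preceq1/n$.

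Put $\tilde f_s=\mathbf 1_GY/\mathbf P(G)$. By independence, $\mathbf E\tilde f_s=\mathbf EY$. As $\|\mathbf EY\|\le1$,

$$\mathbf E\|\tilde f_s-\mathbf E\tilde f_s\|^2\le2\mathbf E\|Y-\mathbf EY\|^2+2\mathbf P(G^c)\preceq2^J\Lambda(J)/n.$$

Together with (8), this shows that $\tilde f_s$ satisfies (9).

*Projection onto the hypothesis space.* Let $f_s$ be the orthogonal projection of $\tilde f_s$ onto $\mathscr H_s$. Since $1/N_s\le\min\{2^{-2rJ},1/n\}$, it suffices to arrange that

$$\mathbf E\operatorname{dist}(\tilde f_s,\mathscr H_s)^2\preceq1/N_s. \tag{10}$$

Let $\mathcal T_I$ be the space of real trigonometric polynomials with frequencies in $B_0\cup\dots\cup B_I$. It has dimension $2^{I+1}-1$, with $\mathcal T_{-1}=\{0\}$. If $\omega\in E_j$, then $\Delta_j(\cdot-u)-\tau_j^{-1}K(\cdot,x)$ is an element of $\mathcal T_I$ plus a remainder of norm at most

$$\tau_J^{-1}\sum_{k>J}\tau_k2^{k/2}\preceq2^{-J^2}.$$

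Therefore $\tilde f_s$ is the sum of an element of $\mathscr H_s$, an element $h_s\in\mathcal T_I$, and a remainder of norm $\preceq\Lambda(J)2^{-J^2}\preceq N_s^{-1/2}$. Moreover $\|h_s\|\le C_s\mathbf 1_G$, where $C_s$ is deterministic and does not depend on the $\delta_j$ or on $\rho$. This proves (10) when $I=-1$.

Let $I\ge0$. On $G$, take the first $2^{I+1}-1$ inputs with label $*$. Given the labels, their positions $v_i$ are independent and uniform. The truncated sections

$$\sum_{k\le I}\delta_k\Delta_k(\cdot-v_i)$$

almost surely form a basis of $\mathcal T_I$. Indeed, if $h\in\mathcal T_I$ is orthogonal to all of them, then $\sum_{k\le I}\delta_k\Delta_k*h$ has degree at most $2^I-1$ and has $2^{I+1}-1$ zeros, so $h=0$.

Let $W_I$ be the largest $\ell^1$ norm of the coordinates, in this basis, of a unit vector of $\mathcal T_I$. It is almost surely finite, and its law depends only on $\delta_0,\dots,\delta_I$. Each full section differs from its truncation by at most $2^{I+2}\delta_{I+1}$ in norm. Hence

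$$\mathbf E\operatorname{dist}(h_s,\mathscr H_s)^2\le C_s^2\,\mathbf E\min\{1,2^{I+2}\delta_{I+1}W_I\}^2.$$

By dominated convergence, the right side tends to zero with $\delta_{I+1}$. Only finitely many $s$ have $I_s=I$. We can thus choose $\delta_1,\delta_2,\dots$ in turn so that it is at most $1/N_s$ for every $s$. This proves (10). ∎

For a block consisting of one observation $(x,y)$, the solution of (1) is

$$f_s=\frac{K(x,x)\,y}{K(x,x)^2+\lambda_s}K(\cdot,x). \tag{11}$$

An indefinite kernel can have a diagonal much smaller than its nearby values, and then (11) amplifies the section. We arrange exactly the amplification needed to remove the bias.

Let $\nu_j>0$ for $j\ge0$, with $\sum_j\nu_j\le1$. Put $c_{-1}=0$ and

$$c_j=1-2^{-j-1}(1+\nu_0+\dots+\nu_j)\in(0,1).$$

Define $h_{jj}=1+c_{j-1}$, $h_{j,j+1}=-c_j$, and $h_{jk}=0$ otherwise. Direct substitution gives

$$\sum_k2^kh_{jk}=\nu_j,\qquad \sum_jh_{jk}=1. \tag{12}$$

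For a decreasing positive sequence $\epsilon_j$, write

$$z_j=\frac{\epsilon_j^2}{\epsilon_j^2+\lambda_s},\qquad \mu_k=\sum_jz_jh_{jk}.$$

By (12), $1-\mu_k=(1+c_{k-1})(1-z_k)-c_{k-1}(1-z_{k-1})$, with the last term absent for $k=0$. Since $z_j$ decreases,

$$|1-\mu_k|\le2\min\{1,\lambda_s/\epsilon_k^2\},\qquad z_j\le\min\{1,\epsilon_j^2/\lambda_s\}. \tag{13}$$

Below, $\overline{\mathbb N}_0=\mathbb N_0\cup\{\infty\}$ is the one-point compactification, and $\infty$ has mass zero.

**Proposition III.2.** *Under the hypotheses of Theorem II.2, there is a $b$-admissible kernel such that, for every $r>0$, CKRR with $n_s=1$ and $\lambda_s=2^{-2J_s^2}$ satisfies (9) on $\mathcal P_r$.*

*Proof:* Let $\Omega=\{\circ\}\sqcup\overline{\mathbb N}_0$. Give $\circ$ mass $1/2$ and give $j$ mass $\nu_j=c/\Lambda(j)$, where $c$ makes $\sum_j\nu_j=1/2$. Put

$$\epsilon_j=2^{-j^2},\qquad H_j=\sum_kh_{jk}\Delta_k,\qquad k_j=\epsilon_j\nu_j^{-1}H_j,\qquad k_\infty=0.$$

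Since $\Lambda$ grows at most polynomially, $\|k_j\|_\infty\to0$ and $|\hat k_j(m)|\preceq(1+|m|)^{-b}$. So Lemma III.2 gives a continuous $b$-admissible kernel.

On the label $\circ$ the diagonal vanishes, and $f_s=0$. On the label $j$ the diagonal equals $\epsilon_j$ by (12), and (11) becomes

$$f_s=z_j\nu_j^{-1}\,y\,H_j(\cdot-u).$$

Write $J=J_s$, so that $\lambda_s=\epsilon_J^2$. For $j>J$, (13) gives $z_j\le2^{-2(j-J)^2}$, and (4) gives $\Lambda(j)\preceq(j-J)^a\Lambda(J)$. Hence

$$\mathbf E\|f_s\|^2\le\sum_jz_j^2\nu_j^{-1}\|H_j\|^2\preceq\sum_jz_j^22^j\Lambda(j)\preceq2^J\Lambda(J).$$

The mean is $\mathbf Ef_s=\sum_k\mu_k\Delta_k*f_\rho$. For $k<J$ we have $\lambda_s/\epsilon_k^2\le2^{-2(J-k)^2}$. Thus (13) gives $|1-\mu_k|\preceq2^{r(k-J)}$ for all $k$, and the bias bound follows from (8). ∎

**Proposition III.3.** *For every $b>1$ there is a continuous symmetric kernel, satisfying the kernel condition and $\sigma_l\sim l^{-b}$, with the following property. Under (3) with $0<\beta\le2$, CKRR with the parameters of Theorem II.3 satisfies (9) with $r=b\beta$ and $\Lambda=1$.*

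*Proof:* Take $\Omega=\overline{\mathbb N}_0$, with masses $\nu_j=1/((j+1)(j+2))$, and let $\epsilon_j=2^{-bj}$. Put $\chi_k(j)=(\epsilon_j|h_{jk}|/\nu_j)^{1/2}$ and $\chi_k(\infty)=0$. Define

$$K((u,i),(v,j))=\sum_k(-1)^k\chi_k(i)\chi_k(j)\Delta_k(u-v).$$

The $k$th term is continuous and bounded by a constant times $(k+1)^22^{(1-b)k}$. So $K$ is continuous and symmetric.

For a trigonometric basis function $\varphi$ with frequency in $B_k$, the function $\chi_k\varphi$ is an eigenfunction with eigenvalue $(-1)^k\bar\sigma_k$, where

$$\bar\sigma_k=\sum_j\epsilon_j|h_{jk}|\sim2^{-bk}.$$

There are $2^k$ such functions, and they account for all nonzero eigenvalues. Hence $\sigma_l\sim l^{-b}$. The kernel $K_0$ is the same series without the signs, so the kernel condition holds.

Since $(-1)^k|h_{jk}|=(-1)^jh_{jk}$, (12) shows that $K(x,x)=(-1)^j\epsilon_j$ on the label $j$. On that label,

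$$f_s=(-1)^jz_j\epsilon_j^{-1}yK(\cdot,x),\qquad \|K(\cdot,x)\|^2=\sum_k2^k\bar\sigma_k\chi_k(j)^2\preceq\frac{2^j\epsilon_j^2}{\nu_j}.$$

With $J=J_s$ we have $\lambda_s\sim\epsilon_J^2$. Therefore $\mathbf E\|f_s\|^2\preceq\sum_jz_j^22^j\preceq2^J$ by (13).

By (3), $f_\rho=\sum_k\chi_kp_k$, where $p_k$ is a function of $u$ with frequencies in $B_k$ and $\sum_k2^{2rk}\|\chi_kp_k\|^2\preceq1$. Integrating over the position and summing over the label gives

$$\mathbf Ef_s=\sum_k\Big(\sum_j(-1)^{j+k}\nu_jz_j\epsilon_j^{-1}\chi_k(j)^2\Big)\chi_kp_k=\sum_k\mu_k\chi_kp_k.$$

Because $r\le2b$, (13) yields $|1-\mu_k|\preceq\min\{1,2^{2b(k-J)}\}\le2^{r(k-J)}$. This proves the bias bound. ∎

## IV. Learning Rates of Block Averaging with Streaming Data

Two lemmas pass from the local estimators to $F_t$.

**Lemma IV.1.** *If (9) holds for all $s$, then $\mathbf E\|F_t-f_\rho\|^2\preceq(\Lambda(\log N_t)/N_t)^\gamma$.*

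*Proof:* Write $\Lambda_t=\Lambda(\log N_t)$. Since $\sum_{s\le t}n_sN_s^{-\gamma/2}\le\int_0^{N_t}v^{-\gamma/2}dv$,

$$\|\mathbf EF_t-f_\rho\|\preceq\sum_{s\le t}\frac{n_s}{N_t}\Big(\frac{\Lambda_t}{N_s}\Big)^{\gamma/2}\preceq\Big(\frac{\Lambda_t}{N_t}\Big)^{\gamma/2}.$$

For $s\le t$ we have $2^{J_s}\Lambda(J_s)\preceq N_s^{1-\gamma}\Lambda_s^\gamma\le N_t^{1-\gamma}\Lambda_t^\gamma$. By independence of the blocks,

$$\mathbf E\|F_t-\mathbf EF_t\|^2\preceq N_t^{-2}\sum_{s\le t}n_s2^{J_s}\Lambda(J_s)\preceq(\Lambda_t/N_t)^\gamma.\qquad∎$$

Put $\bar n_t=\max_{s\le t}n_s$.

**Lemma IV.2.** *There is $c_*>0$, depending only on $r$, such that for every block averaging scheme and all $t\ge1$, $j\ge0$,*

$$R_t\le c_*2^{-2rj}\quad\Longrightarrow\quad N_tR_t\,\eta_j(\bar n_t)\ge2^j/6.$$

*Proof:* Set

$$d=2^j,\qquad c=\min\{1/(2C_0),3^{-r}\},\qquad \delta=c\,2^{-j(r+1/2)},\qquad c_*=c^2/(4\pi^2).$$

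For $\theta\in[-\delta,\delta]^d$, let $f_\theta=\sum_k\theta_kw_{jk}$. By (7), $|f_\theta|\le1/2$. Its squared Sobolev norm is at most $(3d)^{2r}d\delta^2\le1$. Let $\rho_\theta\in\mathcal P_r$ have $y=\pm1$ with conditional probabilities $(1\pm f_\theta(x))/2$.

Write $F_t=\sum_sg_s$ with $g_s=n_sf_s/N_t$. These summands are independent and $R_t<\infty$, so each is square integrable. The density of $\rho_\theta$ with respect to $\rho_0$ is $1+yf_\theta(x)$. Consequently

$$m_k(\theta)=\mathbf E_\theta\langle F_t,w_{jk}\rangle$$

is a polynomial in $\theta$. By Bessel's and Jensen's inequalities, $|m(\theta)-\theta|^2\le R_t$.

The probability density $q(\theta)=\prod_k\delta^{-1}\cos^2(\pi\theta_k/(2\delta))$ vanishes on the boundary of the cube, and $\int|\nabla q|^2/q=\pi^2d/\delta^2$. Integration by parts and the Cauchy–Schwarz inequality give

$$\Big|\int(\operatorname{div}m-d)\,q\Big|=\Big|\int(m-\theta)\cdot\nabla q\Big|\le\frac{\pi\sqrt{dR_t}}\delta\le\frac d2.$$

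So there is a $\theta$ with $\operatorname{div}m(\theta)\ge d/2$. All expectations below are taken under this $\rho_\theta$.

Differentiating the likelihood of each block, we obtain

$$\operatorname{div}m(\theta)=\sum_s\mathbf E\langle g_s,Z_s\rangle,\qquad Z_s=\sum_{i=1}^{n_s}\frac{y_{s,i}}{1+y_{s,i}f_\theta(x_{s,i})}\Psi_{j,x_{s,i}}.$$

Given the inputs $\mathbf x_s$ of the block, the scalar factors in $Z_s$ are independent and centered, with second moments $1/(1-f_\theta(x_{s,i})^2)\le4/3$.

Let $P_s$ be the orthogonal projection onto $\mathscr H_s$, and put $g_s'=g_s-\mathbf E(g_s|\mathbf x_s)$. The space $\mathscr H_s$ depends only on $\mathbf x_s$, so $g_s'\in\mathscr H_s$. It follows that

$$\mathbf E\langle g_s,Z_s\rangle=\mathbf E\langle g_s',P_sZ_s\rangle.$$

Independence of the blocks gives

$$\sum_s\mathbf E\|g_s'\|^2\le\sum_s\mathbf E\|g_s-\mathbf Eg_s\|^2\le R_t.$$

Exchangeability of the inputs and the monotonicity in Lemma III.1 give

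$$\mathbf E\|P_sZ_s\|^2\le\tfrac43n_sd\,\eta_j(\bar n_t).$$

By the Cauchy–Schwarz inequality, $d^2/4\le\frac43R_tN_td\,\eta_j(\bar n_t)$, which implies the claim. ∎

**Proof of Theorem II.1.** Sufficiency follows from Proposition III.1 and Lemma IV.1.

Conversely, suppose that a scheme satisfies (5). For $M\ge\max\{2,N_1\}$, put

$$M_j=M2^{(2r+1)j}\Lambda(j),$$

and let $t_j$ be the first time with $N_{t_j}\ge M_j$. Assumption II.1 gives $N_{t_j}\le AM_j$, and hence $\log N_{t_j}\preceq(j+1)\log M$. By (4) and (5),

$$R_{t_j}\preceq\Big(\frac{(\log M)^a}M\Big)^\gamma2^{-2rj},$$

with a constant independent of $M$ and $j$. Fix $M$ so large that $R_{t_j}\le c_*2^{-2rj}$ for all $j$. Lemma IV.2 then yields

$$\frac1{\Lambda(j)}\le6AMc_*\,\eta_j(\bar n_{t_j}). \tag{14}$$

Now fix $t$ and divide the indices in (6) into three groups.

First, at most $1+\log A$ of them satisfy $2^j<\bar n_t$, because $\bar n_t\le An_t$. Each contributes at most 1.

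Second, if $2^j\ge\bar n_t$ and $M_j\le N_t$, then $t_j\le t$, so $\eta_j(\bar n_{t_j})\le\eta_j(\bar n_t)$. By (14) and Lemma III.1, these indices contribute at most $6AMc_*(C_0^2+1)$ in total.

Third, the remaining indices satisfy $2^{(2r+1)j}\le N_t<M_j$. If $j_0$ is the smallest of them, each satisfies $2^{(2r+1)(j-j_0)}<M\Lambda(j_0)$. Their total contribution is at most

$$\frac{1+\log(M\Lambda(j_0))}{\Lambda(j_0)}\le2+\log M.$$

None of the three bounds depends on $t$, so (6) holds. ∎

**Proof of Corollary II.1.** For $\Lambda=1$, condition (6) says that $N_t^{1/(2r+1)}/n_t$ is bounded. If $n_s\sim s^p$, then $n_t\sim N_t^{p/(p+1)}$, which gives (i).

In case (ii), for large $t$ the sum in (6) has $\sim\log N_t$ terms, each $\sim1/\Lambda(\log N_t)$ by (4). The sequence $\log N_t$ has bounded gaps, so (6) is equivalent to $\Lambda(v)\succeq v$.

In case (iii), the lower limit of summation stays bounded and the upper limit tends to infinity. ∎

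**Proof of Theorems II.2 and II.3.** Combine Lemma IV.1 with Propositions III.2 and III.3, respectively. ∎

**Proof of Proposition II.1.** Let $\mathscr H_K$ be the reproducing kernel Hilbert space of $K$, and put $T_s=n_s^{-1}\sum_iK(\cdot,x_{s,i})\otimes K(\cdot,x_{s,i})$. For noise free data $y=f(x)$ with $f\in\mathscr H_K$, the normal equations of (1) give (see [4])

$$f_s=\Pi_sf,\qquad \Pi_s=(\lambda_sI+T_s^2)^{-1}T_s^2.$$

This is a positive contraction on $\mathscr H_K$ of rank at most $n$. The functions $\sqrt{\sigma_l}\varphi_l$ are orthonormal in $\mathscr H_K$, and $\langle h,\varphi_l\rangle=\sigma_l\langle h,\varphi_l\rangle_K$ for $h\in\mathscr H_K$. Therefore

$$\sum_{l\le2n}\langle\Pi_s\varphi_l,\varphi_l\rangle\le\operatorname{tr}\Pi_s\le n.$$

Taking expectations and averaging, we find $l\le2n$ such that

$$\sum_{s\le t}\frac{n_s}{N_t}\mathbf E\langle\Pi_s\varphi_l,\varphi_l\rangle\le\frac12.$$

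Take $y=f_\rho(x)=\zeta\varphi_l(x)$ with $\zeta=\min\{\sigma_{2n}^\beta,\sigma_{2n}^{1/2}/\kappa\}$. Since $|\varphi_l|\le\kappa\sigma_l^{-1/2}$, condition (3) holds. Moreover $\langle f_\rho-\mathbf EF_t,\varphi_l\rangle\ge\zeta/2$, which gives the lower bound. If all blocks have size at most $n$, one of the $2n$ indices occurs for infinitely many $t$. ∎
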